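\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{One Mechanism for Multi-Task Private Semantic Communication: Short Proofs on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zamani, Daei, Oechtering, and Skoglund bounded the privacy-utility trade-off of semantic communication on finite alphabets. For sources with independent components, they showed that the multi-task problem splits, up to an additive loss, into single-task problems. We derive these results from one mechanism, which tosses a coin and discloses either the requested data or a message independent of the private data. The proof is self-contained. In particular, the required Strong Functional Representation Lemma is proved with finitely many exponential variables and two uses of Jensen's inequality.

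The decomposition theorem, both upper bounds, and three of the four single-task lower bounds are obtained under their stated assumptions. The other lower bounds are obtained whenever the randomization probability of the original construction is at most one. The original proofs use this condition implicitly, and we show that those bounds can fail without it.
\end{abstract}

\section{Introduction}
In semantic communication a user wants only the part of a source that matters for certain tasks. If the source is correlated with private data, serving these tasks leaks information. In \cite{main}, this trade-off is described by four theorems: single-task bounds, a decomposition of the multi-task problem, and multi-task upper and lower bounds.

Those theorems rest on several earlier results. In \cite{shkel}, perfectly private mechanisms are built from the Functional Representation Lemma (FRL). In \cite{direct}, the FRL and the Strong Functional Representation Lemma (SFRL) are extended to positive leakage by occasionally revealing the private data. In \cite{sep}, a separation technique reveals only a part of it. In \cite{liu}, a general mechanism is transformed into a product mechanism, and in \cite{multiuser} this is combined with the FRL and SFRL to obtain an earlier form of the multi-task results. We have not seen the later journal paper \cite{journal}, so our comparisons refer to \cite{main}.

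The deepest ingredient is the SFRL of \cite{sfrl}, which builds on \cite{harsha,bg}. Its proof is refined in \cite{li24}, and recent proofs with better constants appear in \cite{hill,li26,flamich}.

In this paper we prove the four theorems of \cite{main}, with the qualification stated in the abstract, without invoking any of these results. There are three simplifications.
\begin{itemize}
\item On finite alphabets the SFRL needs no point process and no auxiliary information measure.
\item If the leakage is spent on the requested data instead of the private data, one mechanism meets all four lower bounds. The extended lemmas and the separation technique are then unnecessary.
\item The product of these mechanisms is already close enough to full disclosure to prove the decomposition. A given mechanism never has to be transformed.
\end{itemize}
The building blocks are known. Time-sharing between a perfectly private message and the raw data is used in \cite{asoodeh} for an encoder that does not see the private data, and in \cite{liu} when the private data is a function of the source. Our private message is the exponential race of \cite{sfrl}, and its analysis adapts one estimate from \cite{li24} and one from \cite{flamich,li26}. The contribution is the shorter argument.

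\section{System Model and Problem Formulation}
Source alphabets are finite, letters of probability zero are discarded, and logarithms are to base two.

\textbf{Single-task scenario:}
A source $X$ is correlated with private data $S$. The encoder sees $S$, a semantic $f(X)$, and a task $Y=h(X)$. It chooses a discrete noise $M$ and discloses $U=f(X)+M$. Writing $I=I(S;Y)$, the problem is to find
\begin{equation}
h_\epsilon=\sup_{I(S;U)\le\epsilon} I(Y;U),\qquad 0\le\epsilon<I.
\end{equation}
We use the constants
\begin{align*}
c&=\log(I+1)+4,\\
d&=\min\{H(S|Y),\ \log(I+1)+2\}.
\end{align*}
The lower bounds in \cite[Theorem~1]{main} have the form
\begin{equation}
B^k(\epsilon)=H(Y|S)+\epsilon-\ell^k,\qquad k=1,\dots,4,
\end{equation}
where
\begin{align*}
\ell^1&=H(S|Y),\\
\ell^k&=\alpha H(S|Y)+(1-\alpha)c\quad\text{for } k=2,4,\\
\ell^3&=c+\alpha H(W|Y).
\end{align*}
Here $\alpha=\epsilon/H(W)$, with $\alpha=0$ if $\epsilon=0$. For $k=1,2$ we set $W=S$. For $k=3,4$ we allow $W$ to be any nonconstant function of $S$. This includes the second coordinates of the splittings of $S$ over which \cite{main} optimizes.

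The mechanisms of \cite{main} reveal $W$ with probability $\alpha$, so they exist only if
\begin{equation}\label{cond}
\epsilon\le H(W).
\end{equation}
The statements in \cite{main} omit this condition. We say explicitly where we use it.

\textbf{Multi-task scenario:}
Now $X=(X_1,\dots,X_N)$ and $S=(S_1,\dots,S_N)$, and the pairs $(S_i,X_i)$ are mutually independent. Task $j\in\{1,\dots,L\}$ is a subvector $h_j(X)=X_{A_j}$, with $A_j\subseteq\{1,\dots,N\}$ and priority $\lambda_j\ge0$. The encoder sees $S$, $f(X)$, and all tasks. For $0\le\epsilon<I(S;X)$, the problem is to find
\begin{equation}\label{multi}
h^L_\epsilon=\sup_{I(S;U)\le\epsilon}\ \sum_{j=1}^L\lambda_j I(X_{A_j};U).
\end{equation}
Let $\mu_i=\sum_{j:\,i\in A_j}\lambda_j$. We write $I_i,c_i,d_i,B_i^k$ for the single-task quantities of the pair $(S_i,X_i)$.

\begin{remark}\label{noise}
It suffices to design a channel with a finite output $U$. We label its outputs by distinct points of the Euclidean space containing $f(X)$ and set $M=U-f(X)$. If $X_i$ belongs to no task, the encoder can use a fresh sample from $P_{X_i|S_i}$ in its place. This changes neither the leakage nor any utility.
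\end{remark}

\section{Main Results}
Theorems~\ref{t1}--\ref{t4} correspond to the theorems with the same numbers in \cite{main}.

\textbf{Single-task scenario:}
We begin with the perfectly private message. The next lemma takes the place of both the FRL and the SFRL.

\begin{lemma}\label{race}
For any pair $(S,Y)$ on finite alphabets, there is a channel $P_{V|S,Y}$ with finite output such that $V$ is independent of $S$ and $H(Y|V)\le I+d$.
\end{lemma}
\noindent\textbf{Proof:}
Let $r(s,y)=P_{Y|S}(y|s)/P_Y(y)$. Independently of $S$, draw independent exponential variables $Z=(Z_y)_y$ with rates $P_Y(y)$. Define a random map $V$ by
\[
V(s)=\arg\min_{y:\,r(s,y)>0}\ \frac{Z_y}{r(s,y)}.
\]
For fixed $s$, the competing ratios are independent exponentials with rates $P_{Y|S}(y|s)$, which sum to one. Hence their minimum has mean one and is attained at $y$ with probability $P_{Y|S}(y|s)$. We may therefore take $Y=V(S)$, which defines $P_{V|S,Y}$. The map $V$ has finitely many possible values and is independent of $S$. Moreover,
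\[
H(Y|V)\le H(S)=I+H(S|Y).
\]

For the logarithmic bound, put $R=r(S,Y)$. By the definition of $r$, we have $\E\log R=I$ and $\E[1/R]\le1$. Also $\E[Z_Y/R]=1$, since $Z_Y/R$ is the minimum above. Jensen's inequality gives
\begin{equation}\label{j1}
\E\log(1+Z_Y)=I+\E\log\frac{1+Z_Y}{R}\le I+1.
\end{equation}
Let $a=1/(I+1)$ and $g(z)=a(1+z)^{-1-a}$, so that $\int_0^\infty g=1$. The density of $Z_y$ is at most $P_Y(y)$, so $\E g(Z_y)\le P_Y(y)$. Given $Z$, the law of $Y=V(S)$ is $P_{Y|V}(\cdot|V)$. Thus
\begin{equation}\label{j2}
\E\,\frac{g(Z_Y)}{P_{Y|V}(Y|V)}\le\sum_y\E g(Z_y)\le1.
\end{equation}
Applying Jensen's inequality to \eqref{j2} and then using \eqref{j1},
\begin{align*}
H(Y|V)&\le\E[-\log g(Z_Y)]\\
&\le\log(1/a)+(1+a)(I+1)\\
&=I+\log(I+1)+2.\tag*{$\blacksquare$}
\end{align*}

We now define the only mechanism that we use. For $p\in[0,1]$, toss a coin independent of $(S,Y,V)$ and disclose
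\[
U^p=\begin{cases}(1,Y),&\text{with probability }p,\\(0,V),&\text{with probability }1-p.\end{cases}
\]
Conditioning on the coin gives
\begin{align}
I(S;U^p)&=pI,\label{leak}\\
H(Y|U^p)&=(1-p)H(Y|V)\le(1-p)(I+d).\label{res}
\end{align}
Since $H(Y)=H(Y|S)+I$, it follows that
\begin{equation}\label{util}
I(Y;U^p)\ge H(Y|S)+pI-(1-p)d.
\end{equation}

\begin{theorem}\label{t1}
For $0\le\epsilon<I$,
\begin{equation}\label{single}
H(Y|S)+\epsilon-\Bigl(1-\frac{\epsilon}{I}\Bigr)d\le h_\epsilon\le H(Y|S)+\epsilon.
\end{equation}
The left side is at least $B^1(\epsilon)$, $B^2(\epsilon)$, and $B^3(\epsilon)$. It is at least $B^4(\epsilon)$ for every $W$ satisfying \eqref{cond}. If $H(S|Y)=0$, both sides of \eqref{single} equal $B^1(\epsilon)$. Otherwise $h_\epsilon>B^1(\epsilon)$.
\end{theorem}
\noindent\textbf{Proof:}
The upper bound follows from
\begin{equation}\label{conv}
I(Y;U)\le I(S,Y;U)\le I(S;U)+H(Y|S).
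\end{equation}
For the lower bound, take $p=\epsilon/I$ in \eqref{leak} and \eqref{util}.

To compare with $B^k$, it suffices to check that $\ell^k\ge d$. Both $H(S|Y)$ and $c$ are at least $d$, which settles $k=1,3$. For $k=2,4$, $\ell^k$ is a convex combination of these two numbers. Indeed, $\alpha\le1$ follows from $\epsilon<I\le H(S)$ when $k=2$, and from \eqref{cond} when $k=4$.

If $H(S|Y)=0$, then $d=\ell^1=0$. The strict inequality in the other case is checked in Appendix~A.\hfill$\blacksquare$

\begin{example}
Let $S$ be a fair bit, and let $Y$ be $S$ flipped with probability $\theta\in(0,1/2)$. Then $V$ is the identity map with probability $1-2\theta$, and each constant map with probability $\theta$. At leakage $\epsilon<I$ the mechanism has utility $1-(1-\epsilon/I)(1-2\theta)$, whereas $B^1(\epsilon)=\epsilon$.
\end{example}

\subsection*{Comparison}
The proofs of the SFRL in \cite{sfrl,li24} select a point of a Poisson process, estimate its rank among the arrivals, and bound the entropy of that rank. Inequality \eqref{j1} is the analogue, for the arrival time, of the bound $I+1$ on the expected logarithm of the rank in \cite{li24}. Working with the time removes the need to study the law of the rank.

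The proofs in \cite{hill,li26,flamich} first bound the conditional entropy by a differential entropy, and then compare that quantity with $I$ in a separate result. For the first step, \cite{hill} uses rejection sampling, \cite{li26} uses the Mecke equation, and \cite{flamich} uses Campbell's formula. Inequality \eqref{j2} is a finite version of the weighting of arrival times in \cite[Theorem~5]{flamich}, and a similar power-law density appears in the proof of \cite[Theorem~3]{li26}. Using $g$ itself as the weight removes the intermediate quantity. Of the race, we then need only the law of the winner and the mean of the winning time. Passing from $Z$ to the map $V$ is standard; see, e.g., \cite{coban}.

We claim no new constant in Lemma~\ref{race}. The bound of \cite{li26} is sharper and holds on general alphabets.

\medskip
\textbf{Multi-task scenario:}
Given $p_1,\dots,p_N\in[0,1]$, apply the mechanism to each pair $(S_i,X_i)$ with parameter $p_i$ and independent randomness. Call the output $U^*=(U_1^*,\dots,U_N^*)$. The triples $(S_i,X_i,U_i^*)$ are independent, so \eqref{leak} and \eqref{res} add up. For every set $A$ of components,
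\begin{align}
I(S;U^*)&=\sum_{i=1}^N p_iI_i,\label{mleak}\\
H(X_A|U^*)&\le\sum_{i\in A}(1-p_i)(I_i+d_i).\label{mres}
\end{align}

\begin{theorem}\label{t2}
For every $U$ feasible in \eqref{multi}, there is a mechanism $P_{U^*|X,S}=\prod_iP_{U_i^*|X_i,S_i}$ such that $I(S;U^*)=I(S;U)$ and, for every task $j$,
\[
I(X_{A_j};U)\le I(X_{A_j};U^*)+\min\{\Delta_j^1,\Delta_j^2\},
\]
where
\[
\Delta_j^1=\sum_{i\in A_j}\bigl(I_i+H(S_i|X_i)\bigr),\quad
\Delta_j^2=\sum_{i\in A_j}(I_i+c_i).
\]
\end{theorem}
\noindent\textbf{Proof:}
Set every $p_i$ equal to $I(S;U)/I(S;X)$, which is less than one. Since $\sum_iI_i=I(S;X)$, the leakages agree by \eqref{mleak}. By $I(X_{A_j};U)\le H(X_{A_j})$ and \eqref{mres},
\begin{align*}
I(X_{A_j};U)-I(X_{A_j};U^*)&\le H(X_{A_j}|U^*)\\
&\le\sum_{i\in A_j}(I_i+d_i).
\end{align*}
Finally, $d_i\le H(S_i|X_i)$ and $d_i\le c_i$.\hfill$\blacksquare$

\medskip
The upper bound in \cite[Theorem~3]{main} is the following one plus a nonnegative term $\sum_i\mu_i\delta_i$, which comes from the loss in Theorem~\ref{t2}. A direct argument avoids that term.

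\begin{theorem}\label{t3}
In problem \eqref{multi},
\[
h_\epsilon^L\le\epsilon\max_i\mu_i+\sum_{i=1}^N\mu_iH(X_i|S_i).
\]
\end{theorem}
\noindent\textbf{Proof:}
For a feasible $U$, split the leakage as in \cite{liu} by setting $e_i=I(S_i;U,S_1,\dots,S_{i-1})$. The chain rule and the independence of the $S_i$ give
\[
I(S_A;U)=\sum_{i\in A}I(S_i;U,S_{A\cap\{1,\dots,i-1\}})\le\sum_{i\in A}e_i,
\]
with equality for $A=\{1,\dots,N\}$. In particular, $\sum_ie_i\le\epsilon$. Applying \eqref{conv} to $(S_{A_j},X_{A_j})$ gives
\[
I(X_{A_j};U)\le\sum_{i\in A_j}\bigl(H(X_i|S_i)+e_i\bigr).
\]
Multiply by $\lambda_j$, sum over $j$, and use $\sum_i\mu_ie_i\le\epsilon\max_i\mu_i$.\hfill$\blacksquare$

\begin{theorem}\label{t4}
In problem \eqref{multi}, if $p_i\in[0,1]$ and $\sum_ip_iI_i\le\epsilon$, then
\begin{equation}\label{mlow}
h_\epsilon^L\ge\sum_{i=1}^N\mu_i\bigl(H(X_i|S_i)+p_iI_i-(1-p_i)d_i\bigr).
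\end{equation}
In particular, for every $k\in\{1,\dots,4\}$ and every component $i$,
\begin{equation}\label{mold}
h_\epsilon^L\ge\mu_iB_i^k(\epsilon)+\sum_{m\ne i}\mu_mB_m^k(0),
\end{equation}
provided that the variable $W$ in $B_i^k$ satisfies \eqref{cond}.
\end{theorem}
\noindent\textbf{Proof:}
Inequality \eqref{mlow} follows from \eqref{mleak} and \eqref{mres}.

For \eqref{mold}, give budget $\epsilon$ to component $i$ and budget zero to the others. It suffices to show, for one pair $(S,Y)$ and a budget $t=\alpha H(W)$ with $0\le\alpha\le1$, that some $p$ with $pI\le t$ makes the right side of \eqref{util} at least $B^k(t)$.

If $t<I$, take $p=t/I$ as in Theorem~\ref{t1}. If $t\ge I$, take $p=1$, so that we need $t-\ell^k\le I$. For $k=1$ this follows from $t\le H(S)$. For $k=2,4$ we have $t-\ell^k\le\alpha I$, and for $k=3$ we have $t-\ell^3\le\alpha I(W;Y)\le I$.\hfill$\blacksquare$

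\begin{remark}
Each $B_i^k$ is affine in $\epsilon$. Maximizing the right side of \eqref{mold} over $i$, and over the splittings of $S_i$ when $k=3,4$, gives exactly the expression $L_\epsilon^k$ in \cite[Theorem~4]{main}. We thus recover that theorem for every choice for which its mechanism exists. Appendix~B shows that \eqref{cond} cannot simply be deleted. Bound \eqref{mlow} needs no such condition.
\end{remark}

\section*{Appendix A}
We prove the last claim of Theorem~\ref{t1}. If $H(S|Y)>0$, there are $y$ and $s\ne s'$ with $r(s,y)>0$ and $r(s',y)>0$. With positive probability, $Z_y$ is so small relative to the other coordinates that $V(s)=V(s')=y$. Given such a map and $Y=y$, both $s$ and $s'$ have positive probability. Therefore
\[
H(Y|V)=H(S)-H(S|Y,V)<H(S).
\]
For $p=\epsilon/I<1$ we have $pH(S)\ge\epsilon$, and the equality in \eqref{res} gives
\begin{align*}
h_\epsilon&>H(Y)-(1-p)H(S)\\
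&\ge H(Y)-H(S)+\epsilon=B^1(\epsilon).
\end{align*}

\section*{Appendix B}
Each bound for which we assumed \eqref{cond} can fail without it.

For a single task, let $S=Y$ consist of two independent fair bits, let $W$ be the second bit, and take $\epsilon=3/2<I$. Then $\alpha=3/2$ and
\[
B^4(\epsilon)=\tfrac32+\tfrac c2>2=H(Y)\ge h_\epsilon.
\]

For the multi-task problem, let $N=2$ and let each $S_i=X_i$ consist of $15$ independent fair bits. Take one task $X_1$ with priority one, and $\epsilon=29<I(S;X)$. Then $h_\epsilon^L\le15$, $\mu_1=1$, $\mu_2=0$, and $c_1=8$. For component $1$, every $\ell^k$ is at most $8$. Hence, for $i=1$, the right side of \eqref{mold} is at least $21$ for all four values of $k$.

\begin{thebibliography}{99}
\bibitem{main} A. Zamani, S. Daei, T. J. Oechtering, and M. Skoglund, ``Multi-task private semantic communication,'' arXiv:2405.08709, 2024.
\bibitem{shkel} Y. Y. Shkel, R. S. Blum, and H. V. Poor, ``Secrecy by design with applications to privacy and compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 2, pp. 824--843, 2021.
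\bibitem{direct} A. Zamani, T. J. Oechtering, and M. Skoglund, ``On the privacy-utility trade-off with and without direct access to the private data,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 3, pp. 2177--2200; arXiv:2212.12475.
\bibitem{sep} A. Zamani, T. J. Oechtering, and M. Skoglund, ``New privacy mechanism design with direct access to the private data,'' arXiv:2309.09033, 2023.
\bibitem{liu} T.-Y. Liu and I-H. Wang, ``Robust privatization with multiple tasks and the optimal privacy-utility tradeoff,'' arXiv:2010.10081, 2020.
\bibitem{multiuser} A. Zamani, T. J. Oechtering, and M. Skoglund, ``Multi-user privacy mechanism design with non-zero leakage,'' arXiv:2211.15525, 2022.
\bibitem{journal} A. Zamani and M. Skoglund, ``Multi-task semantic communications with bounded privacy leakage constraint,'' \emph{IEEE Trans. Inf. Theory}, as cited in \cite{li26}.
\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, pp. 6967--6978, 2018.
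\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, pp. 438--449, 2010.
\bibitem{bg} M. Braverman and A. Garg, ``Public vs private coin in bounded-round information,'' in \emph{Proc. ICALP}, 2014, pp. 502--513.
\bibitem{li24} C. T. Li, ``Pointwise redundancy in one-shot lossy compression via Poisson functional representation,'' in \emph{Int. Zurich Seminar on Information and Communication}, 2024; arXiv:2401.14805.
\bibitem{hill} S. Hill, F. Alajaji, T. Linder, and G. Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.
\bibitem{li26} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
\bibitem{flamich} G. Flamich, S. Hill, F. Alajaji, and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
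\bibitem{asoodeh} S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, ``Information extraction under privacy constraints,'' \emph{Information}, vol. 7, no. 1, art. 15, 2016.
\bibitem{coban} S. E. Coban, Y. Y. Shkel, and E. Telatar, ``Structure and complexity of perfect functional representations,'' arXiv:2611.25094, 2026.
\end{thebibliography}
\end{document}
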